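# Existence of the Maximum Likelihood Estimate in Gaussian Graphical Models with Multi–Type Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed for the maximum likelihood estimate (MLE) of a Gaussian graphical model to exist. Existing theory concerns existence with probability one or with positive probability. It leaves open where the probability moves from near zero to near one. We locate this transition, up to polylogarithmic factors, for models whose variables fall into wide types linked by an arbitrary relation graph. The transition is given by a second–order cone program on the relation graph, and it is the same for all well–conditioned Gaussian data. It can lie polynomially below the classical maximum likelihood threshold. A deep layered model of width $m$ needs $m+1$ samples for almost sure existence, but about $m^{2/3}$ are necessary and sufficient with high probability. We give a closed form for layered models with arbitrary widths and a spectral formula for symmetric relation graphs. We also treat randomly thinned connections.

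## 1 Introduction

The variables of a high dimensional model often come in *types*, such as layers of a network, time slices, or views of a data set. A relation graph specifies which types interact, and variables of the same type are conditionally independent given all others. Fully observed Gaussian Boltzmann machines, restricted or deep, have this form. Such models are often fitted with far fewer samples than variables. The likelihood may then be unbounded, in which case the MLE does not exist.

The question of how many samples prevent this goes back to Dempster [1]. Most work studies the *maximum likelihood threshold* $\mathrm{mlt}(G)$, the least sample size at which the MLE for the graph $G$ exists almost surely [2–7]. The *weak* threshold asks only for positive probability, and is at most the chromatic number [4].

These two thresholds can be far apart. For a deep layered model of width $m$ they are $m+1$ and $2$. In between, existence depends on the data. Buhl [2] computed its probability for cycles, and Uhler [3] described when it occurs for $K_{2,m}$, both with two samples. To our knowledge, the high probability transition has not been located even for deep layered models.

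In this paper we locate it for multi–type models. There are three difficulties.

(a) Rigidity and dimension counting cannot detect the transition. It depends on whether random fluctuations are small enough to preserve positive semidefiniteness.

(b) Fluctuations in one type can be cancelled by distant types, so the related pairs cannot be analyzed separately.

(c) If the relation graph has cycles, a direction of unbounded likelihood need not split into contributions from its edges.

Our contributions are the following.

(i) We define the *routing number* $\kappa$ (Sec. 2). With $N$ variables, the MLE fails to exist with high probability below $c\kappa$ samples, once $\kappa\gtrsim\log N$. It exists with high probability above $C\kappa\log^3N$ samples, provided each type has at least that many variables (Theorem 1). The relation graph is unrestricted.

(ii) We show that keeping each connection with probability $p$ changes the transition to $\min\{\kappa,pm\}$, for bounded degree relation graphs and common width $m$ (Theorem 2).

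(iii) We evaluate $\kappa$ for all layered models, with no condition on the widths, and for symmetric relation graphs (Sec. 4.2). For deep models the resulting sample size is polynomially smaller than $\mathrm{mlt}(G)$, and hence than any upper bound on it.

The closest earlier work concerns two types. Blekherman and Sinn [5] computed $\mathrm{mlt}$ for complete bipartite graphs. Connelly and Gortler [8] related their semidefinite stresses to separation by a quadric, which is essentially the two–type case of Lemma 1. The probability of such a separation is the subject of Cover's counting theorem [9]. The analogous transition for logistic regression is due to Candès and Sur [10].

We also use several known techniques. Placing the blocks of a relation graph in one semidefinite matrix is standard in collective matrix completion [11,12]. The lower bound uses symmetrization as in the small ball method [13]. The test matrices in the upper bound resemble those used for ellipsoid fitting [14], and we analyze them with multiscale random partitions [15,16] and random caps [17]. Theorem 2 uses the golfing scheme [18,19].

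## 2 Multi–Type Structure

### 2.1 Basic Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The symmetric $n\times n$ matrices form $\mathbb S^n$, and $\mathbf e_i$ is a standard basis vector. The letter $C$ denotes constants that depend only on the parameter $\lambda$ of Assumption 1. The symbol $\asymp$ hides absolute constants.

### 2.2 Multi–Type Representation

The *relation graph* $\Gamma$ is a simple graph on $[K]$ with at least one edge. Type $i$ is a set $V_i$ of $m_i$ variables, and $m_i$ is its *width*. Put $N=\sum_im_i$ and $m=\min_im_i$.

The graph $G$ joins all of $V_i$ to all of $V_j$ for each edge $ij$ of $\Gamma$, and has no other edges. Let $d$ be its degeneracy, the largest minimum degree of a subgraph. Note that $d\ge m$.

A matrix $\mathbf M=(M_{ij})_{i,j\in[K]}$ with $n\times n$ blocks is *balanced* if

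- $\mathbf M\succeq0$,
- $M_{ij}=0$ for distinct non–adjacent $i,j$, and
- $\sum_jM_{ij}=0$ for every $i$.

Any matrices $P_e\succeq0$ on the edges give a balanced matrix
$$\mathbf M=\sum_{e=ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top\otimes P_e,\qquad M_{ii}=\sum_{e\ni i}P_e.\tag{1}$$

### 2.3 The Routing Number

**Definition 1 (Routing).** Let $k>0$. A *$k$–routing* consists of edge capacities $\gamma_e\ge0$, not all zero, and vectors $\theta_e,\sigma_i\in\mathbb R^K$. With $\gamma(i)=\sum_{e\ni i}\gamma_e$, they must satisfy
$$\sigma_i+\sum_{e\ni i}\theta_e=\frac{\gamma(i)}{\sqrt{m_i}}\,\mathbf e_i,\qquad\|\theta_e\|\le\frac{\gamma_e}{\sqrt k},\qquad\|\sigma_i\|\le\frac{\gamma(i)}k\tag{2}$$
for all $i$ and $e$. The *routing number* $\kappa$ is the largest $k$ for which a $k$–routing exists.

Coordinate $w$ tracks the sampling fluctuation of type $w$. The vector $\theta_e$ carries fluctuations along $e$, and $\sigma_i$ is the part absorbed by reweighting the variables of type $i$.

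**Remarks.**

1. With $\sum_e\gamma_e=1$, (2) is a second–order cone feasibility problem whose size depends only on $\Gamma$.
2. Taking $\theta=0$ gives $\kappa\ge\sqrt m\ge1$.
3. For $k\ge1$, taking norms in (2) gives $m_i\ge k/4$ whenever $\gamma(i)>0$. So $\kappa$ is finite, and it is attained by compactness.
4. Passing to a subgraph of $\Gamma$ cannot increase $\kappa$.

#### 2.3.1 Primal Dual Representation

A *$k$–potential* is a family $F_1,\dots,F_K\in\mathbb R^K$ such that, with $a_i=F_i(i)/\sqrt{m_i}$,
$$a_i+a_j>\frac{\|F_i+F_j\|}{\sqrt k}+\frac{\|F_i\|+\|F_j\|}k\qquad\text{for every edge }ij.\tag{3}$$

**Proposition 1.** *For each $k$, there is either a $k$–routing or a $k$–potential, but not both. A potential can be chosen with all $a_i>0$.*

*Proof.* Suppose both exist. Pairing the equation in (2) with $F_i$ and summing gives
$$\sum_{e=ij}\gamma_e(a_i+a_j)=\sum_{e=ij}\langle\theta_e,F_i+F_j\rangle+\sum_i\langle\sigma_i,F_i\rangle .$$
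With the norm bounds in (2), this contradicts (3).

Now suppose there is no routing. Consider the residuals $(\gamma(i)\mathbf e_i/\sqrt{m_i}-\sigma_i-\sum_{e\ni i}\theta_e)_i$ over all choices that satisfy $\sum_e\gamma_e=1$ and the norm bounds. They form a compact convex set avoiding $0$, so some functional $(F_i)_i$ is positive on it. Putting all capacity on one edge and optimizing $\theta,\sigma$ gives (3).

Finally, negating coordinate $w$ in every $F_i$ negates $a_w$ and changes nothing else in (3). So we can take all $a_i\ge0$, and a small perturbation makes them positive. $\square$

## 3 Maximum Likelihood Estimation

The data matrix $X\in\mathbb R^{N\times n}$ has one column per sample. Its rows are $x_v\in\mathbb R^n$, and $X_i$ consists of the rows in $V_i$. The MLE minimizes
$$\tfrac1n\operatorname{tr}(\Theta XX^\top)-\log\det\Theta$$
over $\Theta\succ0$ with $\Theta_{uv}=0$ for all distinct non–adjacent $u,v$.

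### 3.1 Assumptions

**Assumption 1 (Well–conditioned data).** The columns of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\Sigma$ has condition number at most $\lambda$.

The distribution need not belong to the model. Rescaling variables does not affect existence of the MLE. In the proofs we therefore take $\Sigma_{vv}=1$ and $\lambda^{-1}I\preceq\Sigma\preceq\lambda I$.

### 3.2 Obstructions

An *obstruction* is a nonzero $\Omega\succeq0$ that vanishes on the non–edges of $G$ and satisfies $\Omega X=0$. The MLE exists if and only if there is no obstruction [6, Lemma 3.9].

Consequently, existence is preserved by adding samples or deleting edges. It also holds almost surely when $n\ge d+1$. Indeed, some nonzero row of an obstruction would be a linear dependence among at most $d+1$ rows of $X$.

**Lemma 1.** *An obstruction exists if and only if there are weights $\omega_v\ge0$, not all zero, and a balanced $\mathbf M$ with $M_{ii}=\sum_{v\in V_i}\omega_vx_vx_v^\top$ for every $i$.*

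The proof is in Appendix B.

## 4 Main Results

Fix $\delta\in(0,1/2)$ and put $\ell=\lceil\log(N/\delta)\rceil\ge2$.

### 4.1 The Existence Threshold

**Theorem 1.** *Under Assumption 1, there are constants $c_0,C_0>0$, depending only on $\lambda$, such that the following hold for every relation graph and all widths.*

*(i) If $\max\{n,\ell\}\le c_0\kappa$, the MLE fails to exist with probability at least $1-\delta$.*

*(ii) If $\min\{n,m\}\ge C_0\kappa\ell^3$, the MLE exists with probability at least $1-\delta$.*

*(iii) For any $m$, the conclusion of (ii) holds if $n\ge C_0\kappa\ell^3(d+1)/m$.*

Let $n^*$ be the least $n$ at which the MLE exists with probability at least $1/2$. By (i) and (ii), $\min\{n^*,m\}$ and $\min\{\kappa,m\}$ always agree up to a factor $O(\log^3N)$. By (iii), so do $n^*$ and $\kappa$ whenever $d=O(m)$. This includes bounded degree or planar relation graphs with comparable widths.

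Complete connections between types are not essential. Let $G_p$ keep each edge of $G$ with probability $p$, independently of the other edges and of the data.

**Theorem 2.** *Under Assumption 1, suppose all widths equal $m$. There is $c_1=c_1(\lambda)>0$ such that, if*
$$\max\{n,\ell\}\le c_1\min\{\kappa,\;pm/\ell^3\},$$
*then the MLE for $G_p$ fails to exist with probability at least $1-3\delta$.*

Conversely, Theorem 1(ii)–(iii) apply to the subgraph $G_p$. If $\Gamma$ has bounded degree, a Chernoff bound also shows that $G_p$ has degeneracy $O(pm+\ell)$ with probability at least $1-\delta$. So for such $\Gamma$ and $pm\ge1$, the transition is at $\min\{\kappa,pm\}$ up to polylogarithmic factors.

### 4.2 Explicit Thresholds

**Corollary 1 (Layered models).** *Let $\Gamma$ be a path. For $e=ij$ put $\mu_e=\min\{m_i,m_j\}$, and let*
$$\tau=\max_I\ \min\Big\{\Big(\sum_{e\in I}\frac1{\mu_e}\Big)^{-1},\ \Big(\sum_{e\in I}\mu_e\Big)^{1/2}\Big\},$$
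*where $I$ ranges over nonempty runs of consecutive edges. Then $\tau/64\le\kappa\le576\tau$. Under Assumption 1, for arbitrary widths, the MLE exists with probability at least $1-\delta$ once $n\ge C\tau\ell^3$.*

**Corollary 2 (Symmetric relation graphs).** *Let $\Gamma$ be vertex– and edge–transitive, with all widths $m$. Let $\alpha_1,\dots,\alpha_K$ be the eigenvalues of its random walk matrix, and let $k^*$ solve*
$$\frac1K\sum_{j=1}^K\frac1{1+\alpha_j+1/k}=\frac mk.$$
*Then $k^*/2\le\kappa\le3k^*/2$.*

**Proposition 2.** *Let all widths equal $m$. If $\Gamma$ is a path with $K>m$ types, then $\mathrm{mlt}(G)=m+1$. If $\Gamma$ is an odd cycle, then $\mathrm{mlt}(G)>m$.*

These statements are proved in Appendix E. For common width $m$ they give the following comparison.

| Relation graph | $n^*$, up to polylogarithmic factors | $\mathrm{mlt}(G)$ |
|---|---|---|
| One edge | $\sqrt m$ | $\asymp\sqrt m$ [5] |
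| Path with $K$ types | $\min\{\sqrt{Km},\,m^{2/3}\}$ | $m+1$ if $K>m$ |
| Odd cycle with $K$ types | $\max\{m/K,\,m^{2/3}\}$ | $>m$ |

### 4.3 Discussion and Directions for Future Work

Depth raises the sample requirement of a layered model until $K\approx m^{1/3}$, and only polylogarithmically afterwards. The upper bound $O(m^{2/3}\log^3N)$ passes to subgraphs, so it holds for any pattern of connections between consecutive layers of width $m$.

None of the following three restrictions can simply be dropped.

- *Conditioning.* Suppose obstructions exist throughout a neighborhood of $X_0\in\mathbb R^{N\times n}$. For $\Sigma=X_0X_0^\top+\varepsilon I$, the data converge in law to $X_0$ times an invertible matrix as $\varepsilon\to0$. The MLE then fails with probability tending to one.
- *Width.* For complete $\Gamma$ and unit widths, $\kappa\le4$ but $n^*=N$.
- *Dependence on $N$.* Take two types, $\Sigma=I$, $n=m_1$ fixed, and $m_2\to\infty$. Then $\kappa\asymp\sqrt{m_1}$. But the cone generated by $\{x_vx_v^\top:v\in V_2\}$ eventually contains $X_1^\top X_1\succ0$, which gives an obstruction by Lemma 1.

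We do not determine the best power of the logarithm. The transition for arbitrary graphs, without type structure, remains open.

## 5 Proof of Theorem 1

Part (iii) follows from (ii) when $m\ge C_0\kappa\ell^3$. Otherwise its hypothesis gives $n\ge d+1$. Two steps remain:

1. Turn a routing into an obstruction (Sec. 5.1).
2. Turn a potential into a certificate that excludes all obstructions (Sec. 5.2).

Both use the following estimate, proved in Appendix A.

**Lemma 2.** *Let $Y\in\mathbb R^{N\times n}$ have independent $\mathcal N(0,\Psi)$ columns, with $\|\Psi\|\le\lambda$, and rows $y_v$. Let $\|b\|\le\rho$ and $\max_v|b_v|\le\rho/\sqrt n$. Put $Q=\sum_vb_v(y_vy_v^\top-\Psi_{vv}I)$. For $s\ge1$, each of the following has probability at least $1-2e^{-s}$:*

*(a) $\|Q\|\le C\rho(n+s)/\sqrt n$;*

*(b) $|u^\top Qu|\le C\rho\sqrt s$, for a fixed unit vector $u$ and $s\le n$.*

For $h\in\mathbb R^K$ define
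$$\mathcal Q_Y(h)=\sum_w\frac{h(w)}{\sqrt{m_w}}\sum_{v\in V_w}\big(y_vy_v^\top-\Psi_{vv}I\big).$$
When all widths are at least $n$, Lemma 2 applies to $\mathcal Q_Y(h)$ with $\rho=\|h\|$.

### 5.1 Constructing an Obstruction

By monotonicity in $n$, we may assume $\ell\le n\le c_0\kappa$. Fix a $\kappa$–routing. Discard edges and types of zero capacity, together with the corresponding coordinates. All remaining widths are at least $\kappa/4\ge n$.

For $H=(H_i)_i$ with $H_i\in\mathbb S^n$, define
$$A(H)=\sum_{e=ij}\gamma_e\|H_i+H_j\|_*,\qquad B(H)=\sum_i\gamma(i)\|H_i\|_F,$$
$$Z(H)=\sum_i\frac{\gamma(i)}{m_i}\sum_{v\in V_i}|x_v^\top H_ix_v|,\qquad\Lambda(H)=\sum_i\frac{\gamma(i)}{m_i}\sum_{v\in V_i}\big(x_v^\top H_ix_v-\operatorname{tr}H_i\big).$$
The sum $A+B$ is a norm, and we denote its dual norm by $\|\cdot\|_\circ$. Let $\Lambda^\epsilon$ be $\Lambda$ with summands $\epsilon_vx_v^\top H_ix_v$, where the $\epsilon_v$ are independent random signs.

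**Routing the fluctuations.** The equation in (2) gives
$$\Lambda(H)=\sum_{e=ij}\langle H_i+H_j,\mathcal Q_X(\theta_e)\rangle+\sum_i\langle H_i,\mathcal Q_X(\sigma_i)\rangle .$$
Hence
$$\|\Lambda\|_\circ\le\max\Big\{\max_e\frac{\|\mathcal Q_X(\theta_e)\|}{\gamma_e},\ \max_i\frac{\sqrt n\,\|\mathcal Q_X(\sigma_i)\|}{\gamma(i)}\Big\}.$$
Integrating Lemma 2(a) bounds the $L^\ell$ norm of $\|\mathcal Q_X(h)\|$ by $C\sqrt n\|h\|$. A maximum of at most $N^2$ terms costs a factor $N^{2/\ell}\le e^2$. The norm bounds in (2) therefore give
$$\big(\mathbb E\|\Lambda\|_\circ^\ell\big)^{1/\ell}\le C\max\{\sqrt{n/\kappa},\,n/\kappa\}=C\sqrt{n/\kappa}.\tag{4}$$

The same bound holds for $\Lambda^\epsilon$. To see this, apply Lemma 2 conditionally on the signs, and bound the additional term $(\sum_v\epsilon_vb_v)I$ by Khintchine's inequality.

**A uniform lower bound on $Z$.** Write $X=X^0+\lambda^{-1/2}X^1$, where $X^1$ has independent standard normal entries and is independent of $X^0$. Given $X^0$, the rows of $X$ are independent.

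Also given $X^0$, the quantity $x_v^\top H_ix_v$ is a quadratic Gaussian polynomial with variance at least $2\lambda^{-2}\|H_i\|_F^2$. By (T2) in Appendix A,
$$\mathbb E[Z(H)\mid X^0]\ge B(H)/(9\lambda).$$

Put
$$D=\sup_{A(H)+B(H)\le1}\big|Z(H)-\mathbb E[Z(H)\mid X^0]\big|.$$
Applying (T3) conditionally on $X^0$ gives $\mathbb ED^\ell\le4^\ell\,\mathbb E\|\Lambda^\epsilon\|_\circ^\ell$. By (4) and Markov's inequality, with probability at least $1-2e^{-2\ell}\ge1-\delta$,
$$D+2\|\Lambda\|_\circ\le C\sqrt{n/\kappa}\le1/(9\lambda),$$
provided $c_0$ is small enough. On this event, for every $H$,
$$A(H)+Z(H)\ge\Big(\frac1{9\lambda}-D\Big)\big(A(H)+B(H)\big)\ge2\Lambda(H).\tag{5}$$

**The obstruction.** The function $(A+Z)/2$ is the support function of the compact convex set of tuples
$$\Big(\sum_{e\ni i}T_e+\frac{\gamma(i)}{m_i}\sum_{v\in V_i}s_vx_vx_v^\top\Big)_i,\qquad T_e\in\mathbb S^n,\quad\|T_e\|\le\frac{\gamma_e}2,\quad|s_v|\le\frac12.$$
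By (5), this set contains the tuple representing $\Lambda$. For the corresponding $T_e$ and $s_v$, put $P_e=\gamma_eI+T_e$ and $\omega_v=(1-s_v)\gamma(i)/m_i$. Then
$$\sum_{v\in V_i}\omega_vx_vx_v^\top=\sum_{e\ni i}P_e,\qquad\frac{\gamma_e}2I\preceq P_e\preceq\frac{3\gamma_e}2I,\qquad0<\omega_v\le\frac{3\gamma(i)}{2m_i}.\tag{6}$$
Now (1) and Lemma 1 give an obstruction. This proves (i). $\square$

### 5.2 Constructing a Dual Certificate

The next lemma is deterministic. It applies to every balanced matrix, including those not of the form (1). It is proved in Appendix C.

**Lemma 3.** *Let $F$ be a $k$–potential with all $a_i>0$, and suppose $m\ge1024k\ell$. Put $\mathcal P=\{0,\pm F_1,\dots,\pm F_K\}$. Let $\mathcal Q:\mathbb R^K\to\mathbb S^n$ be linear, with $\|\mathcal Q(h)\|\le\eta\|h\|$ for all $h\in\mathcal P-\mathcal P$. Then every balanced $\mathbf M$, with $t_i=\operatorname{tr}M_{ii}$, satisfies*

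*(a) $\sum_it_i\|F_i\|\le202k\sum_it_ia_i$;*

*(b) $\sum_i\langle M_{ii},\mathcal Q(F_i)\rangle\le C\eta\sqrt k\,\ell^{3/2}\sum_it_ia_i$.*

By monotonicity, take $n=\lceil C_0\kappa\ell^3\rceil\le m$. Put $k=2\kappa$, and let $F$ be a $k$–potential with all $a_i>0$.

Let $Y=\Sigma^{-1}X$, whose columns have covariance $\Psi=\Sigma^{-1}$. Since $\mathbb E\,x_vy_w^\top=\mathbb 1_{v=w}I$, the row $x_v$ is independent of $(y_w)_{w\ne v}$. The certificate is
$$H_i=\mathcal Q_Y(F_i).$$

For $v\in V_i$, write $H_i=a_i(y_vy_v^\top-\Psi_{vv}I)+H_i^{(v)}$. The matrix $H_i^{(v)}$ is independent of $x_v$. For large $C_0$, each of the following events fails with probability at most $2e^{-10\ell}$:

- $\langle x_v,y_v\rangle\ge n/2$, for a given $v$, by Bernstein's inequality;
- $\|x_v\|^2\le2n$, for a given $v$, by Bernstein's inequality;
- $|x_v^\top H_i^{(v)}x_v|\le C\sqrt\ell\,\|F_i\|\,\|x_v\|^2$, for a given $v\in V_i$, by Lemma 2(b);
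- $\|\mathcal Q_Y(h)\|\le C\sqrt n\,\|h\|$, for a given $h\in\mathcal P-\mathcal P$, by Lemma 2(a).

There are at most $8N^2$ events, so all hold with probability at least $1-\delta$. The first two give $\langle x_v,y_v\rangle^2\ge n\|x_v\|^2/8$. Since $\Psi_{vv}\le\lambda\le n/16$, we obtain
$$x_v^\top H_ix_v\ge\|x_v\|^2\Big(\frac{na_i}{16}-C\sqrt\ell\,\|F_i\|\Big).\tag{7}$$

Suppose an obstruction exists, and take $\omega$ and $\mathbf M$ from Lemma 1. Then $t_i=\sum_{v\in V_i}\omega_v\|x_v\|^2$, so $\sum_it_ia_i>0$. Multiply (7) by $\omega_v$, sum over $v$, and apply Lemma 3 with $\eta=C\sqrt n$:
$$\frac n{16}\sum_it_ia_i\le\sum_i\langle M_{ii},H_i\rangle+C\sqrt\ell\sum_it_i\|F_i\|\le C\big(\sqrt{nk\ell^3}+k\sqrt\ell\big)\sum_it_ia_i.$$
This is impossible for large $C_0$, which proves (ii). $\square$

## A Standard Inequalities and Proof of Lemma 2

**(T1) Hanson–Wright inequality [20].** For standard Gaussian $g$ and symmetric $W$, with probability at least $1-2e^{-s}$,
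$$|g^\top Wg-\operatorname{tr}W|\le C\big(\sqrt s\,\|W\|_F+s\|W\|\big).$$

**(T2) Hypercontractivity [21].** A Gaussian polynomial $f$ of degree at most two satisfies $\|f\|_{L^4}\le3\|f\|_{L^2}$. By Hölder's inequality, $\|f\|_{L^1}\ge\|f\|_{L^2}/9$.

**(T3) Symmetrization and contraction [22, Lemma 6.3 and Theorem 4.12].** For independent processes $\xi_v(H)$, independent signs $\epsilon_v$, and $q\ge1$,
$$\Big\|\sup_H\Big|\sum_v\big(|\xi_v(H)|-\mathbb E|\xi_v(H)|\big)\Big|\Big\|_{L^q}\le4\Big\|\sup_H\Big|\sum_v\epsilon_v\xi_v(H)\Big|\Big\|_{L^q}.$$

**(T4) Padded partitions [16, Lemma 3.1].** For each $r>0$, a finite metric space has a random partition into cells of diameter at most $r$ with the following property. For every $x$ and $0<\rho\le r/8$, the ball $\mathcal B(x,\rho)$ lies in one cell with probability at least
$$\Big(\frac{|\mathcal B(x,r/8)|}{|\mathcal B(x,r)|}\Big)^{16\rho/r}\ \ge\ 1-\frac{16\rho}r\log\frac{|\mathcal B(x,r)|}{|\mathcal B(x,r/8)|}.$$

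*Proof of Lemma 2.* For a unit vector $u$, we have $Yu\sim\mathcal N(0,\Psi)$. Apply (T1) to $W=\Psi^{1/2}\operatorname{diag}(b)\Psi^{1/2}$, which has $\|W\|_F\le\lambda\rho$ and $\|W\|\le\lambda\rho/\sqrt n$. This gives (b).

For (a), replace $s$ by $s+n\log9$ and take a union bound over a $1/4$–net of the sphere with at most $9^n$ points. The maximum of $|u^\top Qu|$ on this net is at least $\|Q\|/2$. $\square$

## B Proof of Lemma 1

Given an obstruction, put $\omega_v=\Omega_{vv}$ and $M_{ij}=X_i^\top\Omega_{ij}X_j$, where $\Omega_{ij}$ is the $V_i\times V_j$ block. This matrix is balanced. It has the required diagonal blocks because each $\Omega_{ii}$ is diagonal.

Conversely, put $W_i=\operatorname{diag}(\omega_v:v\in V_i)$ and $L_i=M_{ii}^+X_i^\top W_i$, where $+$ denotes the pseudoinverse. With $L=\bigoplus_iL_i$, define
$$\Omega=L^\top\mathbf ML+\bigoplus_i\big(W_i-L_i^\top M_{ii}L_i\big).\tag{8}$$
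The $i$th summand on the right equals $W_i^{1/2}(I-\Pi_i)W_i^{1/2}$, where $\Pi_i$ projects onto the range of $W_i^{1/2}X_i$. It is therefore positive semidefinite and annihilates $X_i$.

Since $\mathbf M\succeq0$, we have $M_{ji}M_{ii}^+M_{ii}=M_{ji}$. Hence $\sum_iM_{ji}L_iX_i=\sum_iM_{ji}=0$. It follows that $\Omega\succeq0$ and $\Omega X=0$.

The diagonal blocks of $\Omega$ are the $W_i$, and its blocks for distinct non–adjacent types vanish. So $\Omega$ is an obstruction. $\square$

## C Proof of Lemma 3

### C.1 A Cut Inequality

Put $u_i=F_i/\|F_i\|$ and $\beta=1/(8\sqrt\ell)$. We use the elementary bound
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.\tag{9}$$
For an edge $ij$ with $a_i\ge a_j$, (3) gives $\|F_i+F_j\|\le2\sqrt k\,a_i\le2\sqrt{k/m}\,\|F_i\|$. Hence, on every edge,
$$\|u_i+u_j\|\le4\sqrt{k/m}\le\beta.\tag{10}$$

Call a connected set $U$ of types *aligned* if it has a partition $U=U^+\cup U^-$ and a unit vector $q$ with $\|u_i\mp q\|\le\beta$ on $U^\pm$. By (10), both parts are independent sets. Singletons are aligned, and so are connected subsets of aligned sets.

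**Lemma 4.** *For every $S\subseteq[K]$,*
$$\sum_U\Big\|\sum_{i\in U^+}M_{ii}-\sum_{i\in U^-}M_{ii}\Big\|_*\le100\sum_{j\in S}t_j,$$
*where $U$ ranges over the aligned components of $\Gamma-S$.*

*Proof.* Factor $M_{ij}=R_i^\top R_j$, and write $R(J)=\sum_{j\in J}R_j$. Since $\mathbf M$ is balanced, $R([K])=0$, and distinct non–adjacent types have orthogonal ranges.

Let $\Pi_U$ project onto the sum of the ranges of the $R_i$ with $i\in U$. These projections are mutually orthogonal for different components.

Fix an aligned component $U$. Let $S^+$ be the members of $S$ adjacent to $U^-$, and $S^-$ those adjacent to $U^+$. By (10), $\|u_j\mp q\|\le2\beta$ on $S^\pm$, so these two sets are disjoint.

Put $T^\pm=\Pi_UR(S^\pm)$. Applying $\Pi_U$ to $R([K])=0$ gives
$$R(U^+)+T^+=-\big(R(U^-)+T^-\big).$$
There are no edges between $U^+$ and $S^+$, or between $U^-$ and $S^-$. So $R(U^\pm)^\top T^\pm=0$. Taking Gram matrices of both sides,
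$$\sum_{i\in U^+}M_{ii}+(T^+)^\top T^+=\sum_{i\in U^-}M_{ii}+(T^-)^\top T^-.$$
The term of $U$ in the lemma is thus at most $\|T^+\|_F^2+\|T^-\|_F^2$.

To sum these bounds, draw $g\sim\mathcal N(0,I_K)$ and put $J=\{j\in S:\langle g,u_j\rangle>1\}$. Let $\mathcal G$ be the event that $|\langle g,u_i+u_j\rangle|\le1$ on all edges. On $\mathcal G$ the set $J$ is independent, so
$$\sum_U\|\Pi_UR(J)\|_F^2\le\|R(J)\|_F^2\le\sum_{j\in S}t_j.\tag{11}$$

For a fixed $U$, suppose that $\mathcal G$ holds, that $\langle g,q\rangle>2$, and that $|\langle g,u_j\mp q\rangle|\le1$ on $S^\pm$. Then $J\cap(S^+\cup S^-)=S^+$, so $\Pi_UR(J)=T^+$.

Apart from $\langle g,q\rangle>2$, these conditions involve at most $K^2$ Gaussians of standard deviation at most $2\beta$. All conditions therefore hold with probability at least $0.022-2K^2e^{-8\ell}\ge1/50$. The same argument with $\langle g,q\rangle<-2$ gives $T^-$. Taking the expectation of (11) on $\mathcal G$ proves the lemma. $\square$

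### C.2 Proof of Part (a)

For $s>0$ put $S=\{j:a_j>s\}$. If $i\notin S$ and $\|F_i\|>2ks$, then (3) puts every neighbor of $i$ in $S$. So $\{i\}$ is an aligned component of $\Gamma-S$. Lemma 4 gives
$$\sum_{i:\|F_i\|>2ks}t_i\le101\sum_{j:a_j>s}t_j.$$
Integrating over $s$ proves (a). $\square$

### C.3 Proof of Part (b)

We write $F$ as a sum over scales of functions that alternate in sign on aligned components.

**Choosing the cuts.** Put $\rho_i=2\sqrt k\,a_i$. By (3), $\|F_i+F_j\|<\max\{\rho_i,\rho_j\}$ on every edge.

For each integer $z$, partition $\mathcal P$ by (T4) at scale $r_z=8^z$. Use the trivial partition once $r_z/8$ exceeds the diameter of $\mathcal P$. Say that $i$ is *cut at level $z$* if $\rho_i>r_z/8$, or if one of the balls $\mathcal B(\pm F_i,\rho_i)$ meets two cells. The logarithms in (T4) telescope, so
$$\mathbb E\sum_zr_z\,\mathbb 1\{i\text{ is cut at level }z\}\le10\rho_i+32\rho_i\log|\mathcal P|\le C\ell\rho_i.$$

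Let $S_z$ be the set of types cut at some level $z'\ge z$. Since the $r_z$ are geometric, we can fix the partitions so that
$$\sum_zr_z\sum_{i\in S_z}t_i\le C\ell\sqrt k\sum_it_ia_i.\tag{12}$$
The sets $S_z$ decrease in $z$. They equal $[K]$ for very negative $z$ and are empty for large $z$.

If $ij$ is an edge of $\Gamma-S_z$, then $F_i$ and $-F_j$ share a cell, and so do $-F_i$ and $F_j$. A walk of length $s$ from $i$ to $j$ in $\Gamma-S_z$ therefore gives
$$\|F_i-(-1)^sF_j\|\le r_z.\tag{13}$$

**Rounding $F$.** Choose a root $o$ in each component of $\Gamma-S_z$. Call the component *far* if $\|F_o\|\ge2r_z/\beta$. By (13), a far component is bipartite. By (9), it is aligned with $q=u_o$. Define
$$f_z(i)=\begin{cases}F_i,&i\in S_z,\\ \pm F_o,&i\in U^\pm\text{ for a far component }U\text{ with root }o,\\ 0,&\text{otherwise.}\end{cases}$$
By (13), $\|f_z(i)-F_i\|\le3r_z/\beta$. Also $f_z=F$ for very negative $z$, and $f_z=0$ for large $z$.

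Hence $F=\sum_zh_z$ is a finite sum, where $h_z=f_z-f_{z+1}$ satisfies
$$h_z(i)\in\mathcal P-\mathcal P,\qquad\|h_z(i)\|\le27r_z/\beta.$$

**Summing over scales.** Each component $U$ of $\Gamma-S_z$ lies in a component of $\Gamma-S_{z+1}$. If neither is far, then $h_z=0$ on $U$. Otherwise $U$ is aligned, and $h_z$ equals some vector on $U^+$ and its negative on $U^-$.

Bound the terms with $i\in S_z$ directly, and the others by Lemma 4:
$$\sum_i\langle M_{ii},\mathcal Q(h_z(i))\rangle\le\frac{27\eta r_z}\beta\cdot101\sum_{i\in S_z}t_i.$$
Summing over $z$, and using (12) and $1/\beta=8\sqrt\ell$, proves (b). $\square$

## D Proof of Theorem 2

Let $U,U'\in\mathbb R^{m\times n}$ have orthonormal columns and squared row norms at most $\nu$. Let $\mathcal T$ be the orthogonal projection onto the matrices of the form $UA^\top+A'U'^\top$, and put $\mathcal T^\perp=\mathrm{Id}-\mathcal T$.

Let $\mathcal R$ keep each entry independently with probability $q$ and multiply it by $1/q$. Write $\|Z\|_\infty$ for the largest absolute entry of $Z$, and $\|Z\|_{\infty,2}$ for its largest row or column norm.

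By [19, Lemmas 1–4], if $q\ge C\nu\log m$ and $Z=\mathcal TZ$ is fixed, the following hold with probability at least $1-Cm^{-c}$, for an absolute $c>0$:
$$\|\mathcal{TRT}-\mathcal T\|_{\rm op}\le\tfrac12,\qquad\|Z-\mathcal{TR}Z\|_\infty\le\tfrac12\|Z\|_\infty,$$
$$\|Z-\mathcal{TR}Z\|_{\infty,2}\le\tfrac12\nu^{-1/2}\|Z\|_\infty+\tfrac12\|Z\|_{\infty,2},$$
$$\|\mathcal RZ-Z\|\le C\Big(\frac{\log m}q\|Z\|_\infty+\sqrt{\frac{\log m}q}\,\|Z\|_{\infty,2}\Big).$$

**Lemma 5.** *Fix $B\in\mathbb R^{n\times n}$. Suppose $m\ge C$ and $p\ge C\nu\ell\log^2m$, and sample entries independently at rate $p$. With probability at least $1-e^{-2\ell}$, some $Y$ supported on the sample has $\mathcal TY=UBU'^\top$ and $\|\mathcal T^\perp Y\|\le\|B\|/3$.*

*Proof.* Assume $\|B\|=1$. Put $J=\lceil4\log_2m\rceil$ and $q=p/(4\ell J)$. The sample can be coupled to contain $4\ell J$ independent samples of rate $q$. So it suffices to succeed with probability $1/2$ using $J$ of them, say $\mathcal R_1,\dots,\mathcal R_J$.

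Let $Z_0=UBU'^\top$ and $Z_j=Z_{j-1}-\mathcal{TR}_jZ_{j-1}$. With probability at least $1/2$, the four bounds hold at every step. By induction,
$$\|Z_j\|_\infty\le2^{-j}\nu,\qquad\|Z_j\|_{\infty,2}\le(j+1)2^{-j}\sqrt\nu,\qquad\|Z_j\|_F\le2^{-j}\sqrt m.$$
Taking the inverse on the range of $\mathcal T$, set
$$Y=\sum_{j=1}^J\mathcal R_jZ_{j-1}+\mathcal R_1(\mathcal{TR}_1\mathcal T)^{-1}Z_J.$$
Then $\mathcal TY=Z_0$. Since $q\ge\nu\ge1/m$,
$$\|\mathcal T^\perp Y\|\le C\Big(\frac{\nu\log m}q+\sqrt{\frac{\nu\log m}q}\Big)+\frac2q\,2^{-J}\sqrt m\le\frac13.\qquad\square$$

To prove the theorem, assume $n\ge\ell$ by monotonicity. With probability at least $1-2\delta$, both (6) and $\max_v\|x_v\|^2\le10n$ hold. Condition on such data, and let $\Omega$ be the obstruction (8) on the types of positive capacity. Put
$$U_i=W_i^{1/2}X_iM_{ii}^{-1/2},\qquad B_e=-M_{ii}^{-1/2}P_eM_{jj}^{-1/2}\quad(e=ij).$$
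Then $\Omega_{ij}=W_i^{1/2}U_iB_eU_j^\top W_j^{1/2}$.

By (6), $M_{ii}\succeq\gamma(i)I/2$. So $U_i$ has orthonormal columns with squared row norms at most $\nu=30n/m$, and $\|B_e\|\le3\gamma_e/\sqrt{\gamma(i)\gamma(j)}$.

For small $c_1$, Lemma 5 applies on every edge. With probability at least $1-\delta$, it gives matrices $Y_e$ for all of them. Replace $\Omega_{ij}$ by $W_i^{1/2}Y_eW_j^{1/2}$, and $\Omega_{ji}$ by its transpose. The resulting $\Omega'$ vanishes on the non–edges of $G_p$ and has the same diagonal as $\Omega$. It still annihilates $X$, because $\mathcal T^\perp Y_e$ is orthogonal to $U_i$ and $U_j$.

For $\xi\in\mathbb R^N$, put $\zeta_i=(I-U_iU_i^\top)W_i^{1/2}\xi_i$. By (8) and the arithmetic–geometric mean inequality,
$$\xi^\top\Omega'\xi\ge\sum_i\|\zeta_i\|^2-2\sum_{e=ij}\frac{\gamma_e}{\sqrt{\gamma(i)\gamma(j)}}\|\zeta_i\|\|\zeta_j\|\ge0.$$
Thus $\Omega'$ is an obstruction for $G_p$. $\square$

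## E Proofs for Section 4.2

### E.1 Proof of Corollary 1

Number the types along the path.

**Lower bound on $\kappa$.** Restrict to a run $I$. Put $h=\sum_I1/\mu_e$ and $w=\sum_I\mu_e$, and take $\gamma_e=1+\mu_e\sqrt{h/w}$. Then $\sum_i\gamma(i)\ge2\sqrt{hw}$.

The vectors $s_i=(-1)^i\gamma(i)\mathbf e_i/\sqrt{m_i}$ are orthogonal. Their sum $s$ has $\|s\|^2\le4\sum_I\gamma_e^2/\mu_e\le16h$. Set
$$\sigma_i=(-1)^i\frac{\gamma(i)}{\sum_j\gamma(j)}\,s,\qquad\theta_{i,i+1}=(-1)^i\sum_{j\le i}\big(s_j-(-1)^j\sigma_j\big).$$
The equation in (2) holds by telescoping. Moreover, $\|\theta_e\|\le8\sqrt h\,\gamma_e$ and $\|\sigma_i\|\le2\gamma(i)/\sqrt w$. Hence $\kappa\ge\min\{1/(64h),\sqrt w/2\}$. Maximizing over $I$ gives $\kappa\ge\tau/64$.

**Upper bound on $\kappa$.** Give edge $e$ length $1/\mu_e$, and put $\psi_i(j)=(1-4\tau\operatorname{dist}(i,j))_+$. If $m_j=\mu_e$ for some $e\ni j$, put
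$$\phi_j=\min\{1,\sqrt{\tau/m_j}\}+\sqrt{m_j}/\tau.$$
Otherwise put $\phi_j=0$. Define $F_i(j)=(-1)^{i-j}\psi_i(j)\phi_j$.

The edges inside the support of $\psi_i$ have total length below $1/(2\tau)$. By the definition of $\tau$, their $\mu_e$ sum to at most $\tau^2$. Every single edge also has $\mu_e\le\tau^2$. So the edges touching the support have $\sum\mu_e\le3\tau^2$.

Summing over the support of $\psi_i$, we get $\sum_j\min\{1,\tau/m_j\}\le1$ and $\sum_{j:\phi_j\ne0}m_j\le6\tau^2$. Hence $\sum_j\phi_j^2\le16$ there. For an edge $e=ij$, it follows that
$$\|F_i\|\le4,\qquad\|F_i+F_j\|\le24\min\{1,\tau/\mu_e\},\qquad a_i+a_j\ge\frac{\min\{1,\tau/\mu_e\}}{\sqrt\tau}+\frac1\tau.$$
So $F$ is a $576\tau$–potential, and Proposition 1 gives $\kappa\le576\tau$.

**Arbitrary widths.** Let $n_0=\lceil C_0\kappa\ell^3\rceil$ and $n=3n_0$. Call a layer *narrow* if its width is below $n_0$. Let $J$ be the set of variables in a maximal run of other layers. Let $S$ be the variables in the at most two narrow layers adjacent to that run.

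Using only $X_S$, choose $O\in\mathbb R^{n\times n_0}$ with orthonormal columns and $X_SO=0$. Given $X_S$, the columns of $X_JO$ are independent centered Gaussians. Their covariance is the conditional covariance of $J$ given $S$, whose condition number is at most that of $\Sigma$.

Any obstruction satisfies $\Omega_{JJ}X_JO=0$. If $J$ is a single layer, this forces $\Omega_{JJ}=0$ almost surely. Otherwise apply Theorem 1(ii) to the run with failure probability $\delta|J|/N$, which leaves $\ell$ unchanged.

So with probability at least $1-\delta$, every obstruction is supported on the narrow layers. The graph induced there has degrees below $2n_0$, so almost surely it has no obstruction. $\square$

For equal widths, $\tau=\max_{1\le s<K}\min\{m/s,\sqrt{sm}\}\asymp\min\{\sqrt{Km},m^{2/3}\}$.

### E.2 Proof of Corollary 2

Let $\Delta$ be the degree of $\Gamma$. Average a routing over the automorphisms of $\Gamma$, acting also on the coordinates of $\mathbb R^K$. After scaling, $\gamma_e=1/\Delta$, and the norms $\|\theta_e\|$ and $\|\sigma_i\|$ do not depend on $e$ or $i$. Consider
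$$\Phi=\frac1K\Big(k\Delta\sum_e\|\theta_e\|^2+k^2\sum_i\|\sigma_i\|^2\Big).$$
For invariant $\theta,\sigma$, the norm bounds in (2) imply $\Phi\le3/2$, and they follow from $\Phi\le1/2$.

The minimizer of $\Phi$ subject to the equation in (2) is unique, hence invariant. Let $A_\Gamma$ be the adjacency matrix. By least squares, the minimum is
$$\varphi(k)=\frac1{Km}\operatorname{tr}\Big(\frac{\Delta I+A_\Gamma}{k\Delta}+\frac I{k^2}\Big)^{-1}=\frac k{Km}\sum_j\frac1{1+\alpha_j+1/k}.$$
Since $\varphi(k^*)=1$ and $\varphi(k)/k$ is increasing, $k^*/2\le\kappa\le3k^*/2$. $\square$

For an odd cycle, $1+\alpha_j\asymp((j-K/2)/K)^2$. So for $k\ge1$ we have $\varphi(k)\asymp k\min\{K,\sqrt k\}/m$. This gives $\kappa\asymp\max\{m/K,m^{2/3}\}$.

### E.3 Proof of Proposition 2

Take $n=m$ and consider the linear map
$$(\omega,P)\mapsto\Big(\sum_{v\in V_i}\omega_vx_vx_v^\top-\sum_{e\ni i}P_e\Big)_i\in(\mathbb S^n)^K.$$
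Suppose that at some $X$ this map is onto and has a zero with all $\omega_v>0$ and $P_e\succ0$. Such a zero then persists for all nearby $X$. By (1) and Lemma 1, the MLE fails with positive probability, so $\mathrm{mlt}(G)>m$.

A tuple $(H_i)$ orthogonal to the image satisfies $H_i=-H_j$ on edges, and $x_v^\top H_ix_v=0$ for $v\in V_i$. If all $X_i$ are orthogonal matrices, then $P_e=I$ and $\omega_v=\deg_\Gamma(i)$ is a zero of the required kind.

On an odd cycle, $H_i=-H_j$ already forces $H=0$, so the map is onto.

On a path with $K>m$, split the edges of the complete graph on $[m]$ into $m$ matchings. For $s\le m$, give layer $s$ the rows $(\mathbf e_a\pm\mathbf e_b)/\sqrt2$ for $ab$ in matching $s$, and $\mathbf e_a$ for unmatched $a$. Give the other layers the standard basis. The matrices $x_vx_v^\top$ then span $\mathbb S^n$, so again $H=0$.

Finally, the path has $d=m$, which gives $\mathrm{mlt}(G)\le m+1$. $\square$
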